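# SAMPLE-PATH ROOTS BEYOND THE REGULAR CASE: A SET-VALUED CENTRAL LIMIT THEOREM AND A BERRY–ESSEEN BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the set of all sample-path roots of a stochastic root-finding problem on a compact subset of $\mathbf R^q$, together with their quality gaps. The true roots may be singular and need not be isolated. Our first result is a central limit theorem for this set. It covers continuous functions that are definable in an o-minimal structure and, when the roots are interior, continuous functions that are monotone or have regular roots. The sample paths need only be continuous and obey a functional central limit theorem whose Gaussian limit is Lipschitz and pointwise nondegenerate on the true roots. Our second result concerns i.i.d. errors that are bounded in $C^s$, $s>3q/2+2$, and whose values and Jacobians are jointly nondegenerate. Root counts in definable test sets are then within $Cn^{-1/2}$, in total variation, of those produced by Gaussian errors. This order is optimal, and the bound is uniform over every definable family of continuous root-finding functions.

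## 1 INTRODUCTION AND MOTIVATION

In the Stochastic Root-Finding Problem (SRFP), a zero of a function $g$ is sought when only a simulation estimator $G_n$ of $g$ is available. Sample Average Approximation (SAA) returns a zero $X_n^*$ of $G_n$, whose merit is measured by the *quality gap* $\|g(X_n^*)\|$. Taking $g$ to be a gradient gives the stationary points of a simulation-optimization problem (SOP). See Pasupathy and Kim (2011) for a survey.

Theorem 4 of Pasupathy (2009) is a central limit theorem for SRFPs with several roots, each having a nonsingular Jacobian. It assumes that $X_n^*$ converges in distribution, and states that $\sqrt n\,g(X_n^*)$ tends to a mixture of centered normals. Example 1 below shows that this conclusion can fail, because the choice of root can depend on the noise. We therefore study all sample-path roots at once, and ask three questions.

- Q.1 What is the joint limit law of the sample-path roots and their quality gaps when the true roots are singular or form a continuum, and the sample paths are not differentiable?
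- Q.2 How accurate is the Gaussian approximation at sample size $n$? Does the accuracy deteriorate as the roots of $g$ degenerate?
- Q.3 What sample size does a prescribed quality gap require in such problems?

Existing answers to Q.1 restrict either the roots or the sample paths. The delta theorems of King (1989) and King and Rockafellar (1993) identify a limit under differentiability or single-valuedness conditions on the solution map or its linearization. Dovonon and Hall (2018) and Kruiniger (2023) treat an isolated root with rank deficiency one. Stock and Wright (2000) allow a block of weakly identified coordinates, and Chen (2022) studies solution manifolds of full-rank systems. Watanabe (2009) allows general singularities, for likelihood and Bayes estimation in analytic models. Lerario and Stecconi (2019) prove almost sure transversality of a smooth Gaussian field to a fixed manifold, whereas the relevant set here degenerates as $n$ grows.

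For Q.2, the known bounds of order $n^{-1/2}$ for estimating equations concern a regular root (Bentkus, Bloznelis, and Götze 1997; Shao and Zhang 2022). Errors confined to a finite-dimensional space can be handled classically (Bhattacharya and Rao 1976). General Gaussian couplings, such as that of Zhai (2018), lose logarithmic and dimensional factors. We know of no earlier $n^{-1/2}$ bound for infinite-dimensional errors that is free of conditions on the roots.

Section 2 fixes notation. Sections 3, 4, and 5 address Q.1, Q.2, and Q.3 respectively, and Section 6 records what remains open.

## 2 PROBLEM STATEMENT AND NOTATION

We work with the following form of the SRFP.

**Given:** A compact set $\mathfrak D\subset\mathbf R^q$, and random continuous functions $G_n$ that estimate a continuous function $g:\mathfrak D\to\mathbf R^q$.

**Find:** A point of $\pi^*=\{x\in\mathfrak D:g(x)=0\}$, which is assumed nonempty except in Section 4.

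We use this notation: (i) $Z_n=\sqrt n(G_n-g)$; (ii) $S_n^*=\{x\in\mathfrak D:G_n(x)=0\}$; (iii) $R_n=\{(x,\sqrt n\,g(x)):x\in S_n^*\}$; (iv) $B$ is the open unit ball of $\mathbf R^q$; (v) a set is *$q$-null* if its $q$-dimensional Hausdorff measure is zero; (vi) compact sets converge in the Hausdorff distance, with the empty set as an isolated point; (vii) "wp1" means with probability one.

*Definable* means definable in a fixed o-minimal structure on the real field. For example, one may take all sets and functions built from polynomials, $\exp$, and analytic functions restricted to compact boxes, by composition, inequalities, Boolean operations, and projection. A *definable family* consists of the fibers of one definable set. We use these standard facts (van den Dries 1998; van den Dries and Miller 1996).

- (D1) Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Definable families of nonempty sets have definable selections.
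- (D2) A nonempty definable set $E$ is a finite union of $C^1$ manifolds, and $\dim(\bar E\setminus E)<\dim E$. Off a definable subset of smaller dimension, $E$ is locally a $C^1$ manifold of dimension $\dim E$ on which a given definable map is $C^1$. Dimensions add along fibers.
- (D3) The members of a definable family have a bounded number of connected components.
- (D4) For a definable family of sets of dimension at most $d$, the part of a member in a ball of radius $L$ has an $\epsilon$-net of at most $C(L/\epsilon)^d$ points, for $0<\epsilon\le L$.

Fact (D4) (see Yomdin and Comte 2004) follows from (D3) by induction on $d$. Take a grid of mesh comparable to $\epsilon$ whose hyperplanes meet the set in dimension less than $d$. A grid cube that meets the set either contains one of its components or meets it on one of $O(L/\epsilon)$ hyperplanes.

## 3 LIMITING DISTRIBUTION

The set $R_n$ is the intersection of the graph of $-Z_n$ with
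$$\Gamma_t=\{(x,g(x)/t):x\in\mathfrak D\},\qquad t=n^{-1/2}.$$
Let $\Gamma_0$ be the set of all limits of sequences $u_k\in\Gamma_{t_k}$ with $t_k\downarrow0$. It is a closed subset of $\pi^*\times\mathbf R^q$, invariant under $(x,y)\mapsto(x,cy)$ for $c>0$. This is a real analogue of the deformation to the normal cone in intersection theory (Fulton 1984).

Call a Lipschitz map $\phi:\bar B\to\Gamma_0$ a *sheet* if it is the uniform limit, as $t\downarrow0$, of continuous maps $\phi_t:\bar B\to\Gamma_t$. Call $g$ *admissible* if countably many sets $\phi(B)$, with $\phi$ a sheet, cover $\Gamma_0$ up to a $q$-null set.

**Proposition 1.** *The continuous function $g$ is admissible in each of the following cases.*

*(i) $\pi^*\subset\operatorname{int}\mathfrak D$, and $g$ is differentiable with nonsingular Jacobian at each root. Here $\Gamma_0=\pi^*\times\mathbf R^q$.*

*(ii) $\mathfrak D$ is convex, $\pi^*\subset\operatorname{int}\mathfrak D$, and $\langle g(x)-g(x'),x-x'\rangle\ge0$ on $\mathfrak D$. Here $\pi^*$ is convex, and $\Gamma_0$ is the graph of its normal cone map $N_{\pi^*}$.*

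*(iii) $\mathfrak D$ and $g$ are definable.*

*Proof.* (i) The roots are isolated, hence finitely many. For $x^*\in\pi^*$ and $k\in\mathbf N$, put $x_t(v)=x^*+tk\nabla g(x^*)^{-1}v$. Then $(x_t(v),g(x_t(v))/t)\to(x^*,kv)$ uniformly on $\bar B$.

(ii) We use Minty's parametrization of a monotone graph. The operator $T=g+N_{\mathfrak D}$ is maximal monotone. Its zero set is convex and meets $\operatorname{int}\mathfrak D$ in the compact set $\pi^*$, so it equals $\pi^*$. The resolvents $P_t=(I+T/t)^{-1}$ are nonexpansive and converge pointwise to the projection $P$ onto $\pi^*$ (Bauschke and Combettes 2017, Chapter 23). The convergence is therefore uniform on bounded sets.

For $\|v\|\le k$ and small $t$, the point $P_tv$ is interior, so $(P_tv,v-P_tv)\in\Gamma_t$. After rescaling the ball, the limits $(Pv,v-Pv)$ are sheets, and they cover the graph of $N_{\pi^*}$. Conversely, $\langle g(x)/t,x-x'\rangle\ge0$ for $x'\in\pi^*$, so $\Gamma_0$ lies in that graph.

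(iii) The set $\{(t,u):t>0,\ u\in\Gamma_t\}$ has dimension at most $q+1$, so $\dim\Gamma_0\le q$ by (D2). We may assume equality, since otherwise $\Gamma_0$ is $q$-null. By (D1), $\operatorname{dist}(u,\Gamma_t)\to0$ for each $u\in\Gamma_0$. Distance functions are 1-Lipschitz, so the convergence is uniform on compact sets.

Choose definably a point $\psi(t,u)\in\Gamma_t$ nearest to $u$. The set $E$ of discontinuities of $\psi$ in $(0,1)\times\Gamma_0$ has dimension at most $q$. Hence the closed set $E_0=\{u:(0,u)\in\bar E\}$ has dimension less than $q$. Up to a $q$-null set, $\Gamma_0$ is covered by countably many sets $\phi(B)$, where $\phi:\bar B\to\Gamma_0\setminus E_0$ is a $C^1$ chart. By compactness, $\phi_t=\psi(t,\phi(\cdot))$ is continuous for small $t$. It converges uniformly to $\phi$. ∎

We can now state the central limit theorem.

**Theorem 1.** *Let $g$ be admissible. Assume that $Z_n\xrightarrow{d}Z$ in the uniform norm on $\mathfrak D$, where $Z$ is Gaussian, its restriction to $\pi^*$ is Lipschitz wp1, and $\Sigma_x=\operatorname{Cov}Z(x)$ is nonsingular for $x\in\pi^*$. Then, jointly with $Z_n$,*
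$$R_n\xrightarrow{d}R_\infty=\{(x,y)\in\Gamma_0:\ y=-Z(x)\}.$$
*The same limit holds if $S_n^*$ is replaced by $\{x:\|G_n(x)\|\le\delta_n\}$, for any $0\le\delta_n=o(n^{-1/2})$.*

Theorem 1 involves no derivatives of $G_n$ and no independence assumption. It allows kinked sample paths, such as averages of $\max(x-\xi,0)$. In the monotone case, the sample-path roots converge to the full solution set of the random variational inequality $0\in Z(x)+N_{\pi^*}(x)$. The limit then depends on $g$ only through $\pi^*$, even though $G_n$ need not be monotone. For SOPs this describes all sample stationary points when the true objective is convex.

Cluster points of $R_n$ lie in $R_\infty$ by the usual argument behind delta theorems. The substance of Theorem 1 is that every point of $R_\infty$ is approached by exact roots. Write $\Phi_z(x,y)=y+z(x)$.

**Lemma 1.** *Let $Z$ be as in Theorem 1. (i) If $N\subset\pi^*\times\mathbf R^q$ is $q$-null, then wp1 $\Phi_Z$ has no zero in $N$. (ii) If $\phi$ is a sheet, then wp1 $\Phi_Z\circ\phi$ is differentiable with nonsingular Jacobian at each of its zeros in $B$.*

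*Proof.* We may take $N$ to be Borel. Fix $x_0\in\pi^*$, and put $\xi=Z(x_0)$ and $M(x)=\operatorname{Cov}(Z(x),\xi)\Sigma_{x_0}^{-1}$. The Lipschitz constant of $Z$ on $\pi^*$ is square integrable by Fernique's theorem, so $M$ is Lipschitz on $\pi^*$. Since $M(x_0)=I$, the inverse of $M$ exists and is bounded on a relatively open neighborhood $U$ of $x_0$ in $\pi^*$. Finitely many such neighborhoods cover $\pi^*$, so it suffices to treat zeros with $x\in U$. There,
$$\Phi_Z=M(\Psi+\xi),\qquad \Psi(x,y)=M(x)^{-1}\big(y+Z(x)-M(x)\xi\big).$$
The map $\Psi$ is locally Lipschitz and independent of $\xi$.

Condition on $\Psi$. It maps the part of $N$ over $U$ to a Lebesgue null set. By Rademacher's theorem and the area formula, $\Psi\circ\phi$ maps the points where it is nondifferentiable or has singular Jacobian to a Lebesgue null set. Since $\xi$ has a density, $-\xi$ avoids both sets wp1. The exceptional events are projections of Borel sets, hence universally measurable, so Fubini's theorem applies.

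Finally, multiplication by the continuous invertible matrix $M$ preserves differentiability and nonsingularity at a zero of $\Psi\circ\phi+\xi$. ∎

*Proof of Theorem 1.* By Skorokhod's representation, assume that $Z_n\to Z$ uniformly wp1. Fix an outcome for which Lemma 1 also holds for the countably many sheets and for the $q$-null set they omit. Put $t_n=n^{-1/2}$.

Every $(x,y)\in R_n$ lies in $\Gamma_{t_n}$ and satisfies $\|y+Z_n(x)\|\le\sqrt n\delta_n$. So the sets $R_n$ are uniformly bounded, and all their cluster points lie in $R_\infty$.

Conversely, let $u\in R_\infty$. Then $u=\phi(v)$ for a sheet $\phi$ and a point $v\in B$ at which $\Phi_Z\circ\phi$ vanishes with nonsingular Jacobian. For all small $r$, this map has no zero on the sphere of radius $r$ about $v$, and has Brouwer degree $\pm1$ on the enclosed ball. The continuous maps $\Phi_{Z_n}\circ\phi_{t_n}$ converge to it uniformly. For large $n$ they therefore have a zero $v_n$ in that ball. The point $\phi_{t_n}(v_n)$ belongs to $R_n$ and lies within $r\operatorname{Lip}(\phi)+o(1)$ of $u$. Hence $\operatorname{dist}(u,R_n)\to0$.

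By compactness, these two statements give $R_n\to R_\infty$. ∎

Theorem 1 identifies the possible limit laws of a single SAA solution.

**Corollary 1.** *Assume also that $R_\infty\ne\emptyset$ wp1. For any rule that selects $X_n^*\in S_n^*$ when possible, $(X_n^*,\sqrt n\,g(X_n^*))$ is tight, and each subsequential limit is the law of a random point of $R_\infty$. Every such law is the limit for some randomized rule.*

*Proof.* The first claim follows from Theorem 1 because $\{(u,R):u\in R\}$ is closed. For the second, realize the given random point on an extension of the Skorokhod space. Choose measurably a nearest point of $R_n$, and use its conditional law given $Z_n$ as the rule. ∎

**Example 1 (the normal mixture can fail).** Let $g(x)=x^2-1$ on $[-2,2]$ and $G_n(x)=g(x)+x\bar\xi_n$, where $\bar\xi_n$ averages $n$ independent standard normals. Let $X_n^*$ be the root of least modulus. The two roots have product $-1$, so $(X_n^*,\sqrt n\,g(X_n^*))\xrightarrow{d}(\operatorname{sign}\xi,-|\xi|)$ with $\xi\sim N(0,1)$. The hypotheses of Theorem 4 in Pasupathy (2009) hold, but its formula gives $N(0,1)$ for the second coordinate.

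**Example 2 (a singular continuum).** Let $g(x)=(x_1x_2^2,x_1^2x_2)$ on $[-1,1]^2$, so that $\pi^*$ is a cross. The fiber of $\Gamma_0$ is $\mathbf R^2$ at the origin. It is $\{y_1=0\}$ elsewhere on the horizontal arm and $\{y_2=0\}$ elsewhere on the vertical arm. The limiting roots are the origin, the zeros of the first component of $Z$ on the horizontal arm, and the zeros of the second component on the vertical arm.

**Example 3 (smoothness cannot replace admissibility).** On the unit disc of $\mathbf R^2=\mathbf C$, let
$$g(x)=\exp\{-\|x\|^{-2}+i(1+x_1)/\|x\|\},\qquad g(0)=0.$$
This function is $C^\infty$ and has a unique root. Let $Z_n\equiv\xi\sim N(0,I)$. For large $n$, a sample-path root exists exactly when $\arg(-\xi)$ is within $1$, modulo $2\pi$, of
$$\sqrt{\log(\sqrt n/\|\xi\|)}=\sqrt{(\log n)/2}+o(1).$$
Any such root has $\sqrt n\,g=-\xi$. Since $\sqrt{(\log n)/2}$ accumulates at every angle, $R_n$ has no limit law.

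**Example 4 (Hölder continuity cannot replace the Lipschitz condition).** We adapt a construction of Kaufman (1979). Let $g\equiv0$ on $\mathfrak D=[0,1]^2$, the square of generation $0$. In each quadrant of a square $Q'$ of generation $k-1$, center a square $Q$ of side $2^{-k}/(k+1)$. Let $c_Q$ be the center of the dyadic square given by the same sequence of quadrants. Let $0\le\chi_Q\le1$ equal $1$ on $Q$, vanish outside its quadrant, and have Lipschitz constant $O(k^22^k)$. Put
$$\Psi_0\equiv(1/2,1/2),\qquad \Psi_k=\Psi_{k-1}+\sum_Q\chi_Q\,(c_Q-c_{Q'}).$$
The $k$th increment has size $O(2^{-k})$ and Lipschitz constant $O(k^2)$. So $\Psi=\lim\Psi_k$ is Hölder of every order below $1$. It maps onto $[0,1]^2$, whereas each $\Psi_k$ maps into finitely many segments.

Take independent $\xi\sim N(0,I)$ and $\eta\sim N(0,1)$, and let $Z=\xi+\eta\Psi$. Put $Z_n=Z$ for even $n$ and $Z_n=\xi+\eta\Psi_n$ for odd $n$. Then $R_n$ is empty wp1 for odd $n$, and nonempty with a fixed positive probability for even $n$.

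## 4 SPEED OF CONVERGENCE

Convergence to $R_\infty$ cannot in general be uniform in $g$. The functions $cg$, $c>0$, all give the same limit, yet at fixed $n$ they become indistinguishable from zero as $c\to0$. As in the weak identification literature (Stock and Wright 2000), we therefore keep $g$ and replace only the error by a Gaussian one.

Let $K$ be a closed cube whose interior contains $\mathfrak D$. Let $\mathcal M$ be a linear space of $q\times q$ matrices that contains the identity. For instance, $\mathcal M$ may consist of all matrices or, for SOPs, of the symmetric ones. Write $Jz(x)=(z(x),\nabla z(x))$.

**Theorem 2.** *Let $G_n=g+n^{-1}\sum_{i=1}^n\zeta_i$, where the $\zeta_i$ are independent copies of a centered random function $\zeta$. Assume that*

*(i) $\|\zeta\|_{C^s(K)}\le b$ wp1, for an integer $s>3q/2+2$;*

*(ii) for every $x\in\mathfrak D$, the vector $J\zeta(x)$ lies in $\mathbf R^q\times\mathcal M$ and has covariance at least $\lambda I$ on that space, where $\lambda>0$.*

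*Let $Z$ be centered Gaussian with the covariance of $\zeta$, and define $\tilde R_n$ like $R_n$, with $g+n^{-1/2}Z$ in place of $G_n$. Let $\mathfrak D$ be definable, $\mathcal G$ a definable family of continuous maps $\mathfrak D\to\mathbf R^q$, and $\mathcal A$ a definable family of subsets of $\mathbf R^{2q}$. Then, for all $n,m\ge1$, $g\in\mathcal G$, and $A_1,\dots,A_m\in\mathcal A$,*
$$d_{TV}\Big(\big(\#(R_n\cap A_i)\big)_{i\le m},\ \big(\#(\tilde R_n\cap A_i)\big)_{i\le m}\Big)\le\frac{C}{\sqrt n}.$$
*The constant $C$ depends only on $q,\mathfrak D,K,\mathcal M,s,b,\lambda,\mathcal G,\mathcal A$, and $m$.*

For example, $\mathcal G$ may contain all polynomial maps of a given degree, with no restriction on their coefficients or roots. The bound then covers the probability that a root exists, the law of the number of roots, and the distribution functions of the best and worst quality gaps. The law of $\zeta$ may be discrete and may span an infinite-dimensional space.

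The order $n^{-1/2}$ is optimal. Take $g(x)=x$ on $[-1,1]$ and $\zeta(x)=\eta_1+\eta_2x$, with independent symmetric signs $\eta_1,\eta_2$. For even $n$, the point $0$ is a root of $G_n$ with probability of order $n^{-1/2}$. With Gaussian errors this probability is zero.

The proof uses Lindeberg's replacement method with a recursion of Bergström type (compare Bentkus 2003). The obstacle is that $\zeta$ need not lie in the Cameron–Martin space of $Z$. We smooth with a rougher Gaussian field, and Lemmas 3 and 4 remove the dimensional and logarithmic losses that would result. Below, $C$ denotes constants of the kind allowed in Theorem 2. For the facts used about Gaussian measures, see Bogachev (1998).

**Function spaces.** Multiply $\zeta$ by a smooth cutoff that equals $1$ near $\mathfrak D$ and vanishes near $\partial K$, and regard it as periodic. Choose $s_1$ with $q/2+2<s_1<s-q$.

Let $\mathbb B$ be the space of periodic $C^2$ maps $z$ with $\nabla z(x)\in\mathcal M$ for all $x\in\mathfrak D$. Its norm is $\|z\|_{\mathbb B}=\sup\|Jz\|+\operatorname{Lip}(Jz)$. Let $H$ be the subspace of the periodic Sobolev space $H^{s_1}$ defined by the same constraint. It embeds continuously in $\mathbb B$. Scale its norm so that $\|\zeta\|_H\le1$.

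Let $V\preceq I$ be the covariance operator of $\zeta$ in $H$. For real $l\ge0$, put
$$|h|_l^2=\langle(I+lV)^{-1}h,h\rangle_H .$$
This is nonincreasing in $l$.

Since $s_1>q/2+2$, the standard Gaussian series in an orthonormal basis of $H^{s_1}$ converges in $C^2$ wp1, and so does any subseries. Hence there is a centered Gaussian $Y\in\mathbb B$ with Cameron–Martin space $H$. Let $\gamma,\gamma_1,\gamma_2,\dots$ be copies of $Z$, with all variables independent, and put
$$T_j=\zeta_1+\dots+\zeta_j,\qquad W_l=Y+\gamma_1+\dots+\gamma_l .$$
The Cameron–Martin norm of $W_l$ is $|\cdot|_l$. For $j,l\le n$, each moment of $\|T_j\|_{\mathbb B}/\sqrt n$ and of $\|W_l\|_{\mathbb B}/\sqrt n$ is uniformly bounded. Finally, put
$$p=q+\dim\mathcal M,\qquad \omega(z)=(1+\|z\|_{\mathbb B})^{2p},$$
so that $\omega(z+z')\le\omega(z)\omega(z')$.

**Root counts.** Given $g,A_1,\dots,A_m$ and $c_1,c_2>0$, let $E_i=\{x\in\mathfrak D:(x,c_1g(x))\in A_i\}$. For $z\in\mathbb B$, count the zeros of $c_2g+z$ in each $E_i$. Let $\mathcal F$ be the class of all $\{0,1\}$-valued functions of these counts, over all choices of the data. These functions are Borel, because definable sets are $\sigma$-compact. The class is invariant under $f\mapsto f(c\,\cdot)$ for $c>0$. Taking $c_1=c_2=\sqrt n$, we see that it suffices to prove $|Ef(Z_n)-Ef(Z)|\le Cn^{-1/2}$ for $f\in\mathcal F$.

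Let $O_i$ be the set of interior points of $E_i$ near which $g$ is $C^1$. Let $\Lambda_f$ consist of the points $(x,-c_2g(x),M)$, $M\in\mathcal M$, such that for some $i$,
$$x\in\bar E_i\setminus O_i,\qquad\text{or}\qquad x\in O_i\ \text{ and }\ \det(c_2\nabla g(x)+M)=0 .$$
The sets $\Lambda_f$ form a definable family. By (D2), $\dim(\bar E_i\setminus O_i)<q$. The determinant is a nonzero polynomial in $M$, because $I\in\mathcal M$. Hence $\dim\Lambda_f\le p-1$.

Put
$$d_f(z)=\inf\{\|Jz(x)-y\|:(x,y)\in\Lambda_f\}.$$
If $d_f(z)>0$, every zero of $c_2g+z$ in $\bar E_i$ lies in $O_i$ and is nonsingular. By compactness and the inverse function theorem, the counts are then constant near $z$. Since $d_f$ is 1-Lipschitz or identically infinite, following a segment gives
$$f(z')=f(z)\quad\text{whenever}\quad\|z'-z\|_{\mathbb B}<d_f(z).\tag{1}$$

The first lemma shows that $d_f$ is rarely small, at every scale.

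**Lemma 2.** *Let $X=n^{-1/2}(T_j+\sigma W_l)$, where $j+l\in\{n-1,n\}$ and $1/2\le\sigma\le1$. Then, for $f\in\mathcal F$, $z\in\mathbb B$, and $\epsilon>0$,*
$$\Pr\{d_f(z+X)\le\epsilon\}\le C\omega(z)\epsilon .$$

*Proof.* Split $X$ into independent parts $X'$ and $X''$. Each contains at least $\lfloor j/2\rfloor$ of the $\zeta_i$ and a copy of $\sigma W_l/\sqrt2$. Fix $x\in\mathfrak D$. We first bound the density of $\sqrt n\,JX'(x)$ on $\mathbf R^q\times\mathcal M$.

Because $I\succeq V$, its Gaussian part has covariance at least $(1+l)\lambda I/8$. The density is therefore at most $C(1+l)^{-p/2}$.

Let $\varphi$ be the characteristic function of $J\zeta(x)$. Assumptions (i) and (ii) give $|\varphi(\theta)|\le e^{-c\|\theta\|^2}$ for $\|\theta\|\le c$, with a uniform $c>0$. By the concentration inequality of Esseen (1968), a sum of $k$ copies of $J\zeta(x)$ falls in a given unit cube with probability at most
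$$C\int_{\|\theta\|\le c}|\varphi(\theta)|^k\,d\theta\le C(1+k)^{-p/2}.$$
Convolving with an $N(0,\lambda I/8)$ component of the Gaussian part bounds the density by $C(1+j)^{-p/2}$.

Since $j+l\ge n-1$, it follows that $JX'(x)$ has density at most $C$. The same holds for $JX''(x)$. Now $\omega(z+X)\le C\omega(z)(\omega(X')+\omega(X''))$. Apply Markov's inequality, and in each term condition on the part that appears in the weight. This gives
$$\Pr\{\|J(z+X)(x)-y\|\le r,\ \ 1+\|z+X\|_{\mathbb B}\ge L\}\le C\omega(z)L^{-2p}r^p.\tag{2}$$

We may assume $\epsilon\le1$. For $L=1,2,4,\dots$, use (D4) to choose an $\epsilon$-net of $\Lambda_f\cap\{\|y\|\le4L\}$ with at most $C(L/\epsilon)^{p-1}$ points. Suppose that $d_f(z+X)\le\epsilon$ and $L\le1+\|z+X\|_{\mathbb B}<2L$. Then some net point $(x,y)$ satisfies $\|J(z+X)(x)-y\|\le5L\epsilon$. By (2), the total probability is at most
$$C\omega(z)\sum_L(L/\epsilon)^{p-1}L^{-2p}(L\epsilon)^p\le C\omega(z)\epsilon.\qquad∎$$

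The next proof is a continuous-time version of the log-determinant counting argument from bandit theory (Srinivas et al. 2010; Lattimore and Szepesvári 2020, Chapter 19).

**Lemma 3.** *There is $\kappa\in(2,3)$, depending only on $q,s,s_1$, such that for both $h=\zeta$ and $h=\gamma$,*
$$E\Big[(1+\|h\|_H)^{2p+1}\int_0^\infty|h|_l^\kappa\,dl\Big]\le C .$$

*Proof.* Fix $0<\epsilon<1$ and $L<\infty$. Put
$$\Theta=\int_0^L\Pr\{|\zeta|_l>\epsilon\}\,dl,\qquad U_l=\int_0^lE\big[\zeta\otimes\zeta\,;\,|\zeta|_r>\epsilon\big]\,dr .$$
The operator $U_l$ is trace class, and $0\preceq U_l\preceq lV$. So, for almost every $l$,
$$\frac{d}{dl}\log\det(I+U_l)=E\big[\langle(I+U_l)^{-1}\zeta,\zeta\rangle_H\,;\,|\zeta|_l>\epsilon\big]\ge\epsilon^2\Pr\{|\zeta|_l>\epsilon\}.$$

Extend $U_L$ by zero to $H^{s_1}$. Let $u_\nu$ be its diagonal entries in the trigonometric orthonormal basis, with $|\nu|$ the size of the frequency. Assumption (i) gives
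$$\sum_\nu(1+|\nu|)^{2(s-s_1)}u_\nu\le C\Theta .$$
As $s-s_1>q$, there is $0<\alpha<1/3$ with $2(s-s_1)\alpha/(1-\alpha)>q$. The inequalities of Hadamard and Hölder then yield
$$\epsilon^2\Theta\le\log\det(I+U_L)\le\sum_\nu\log(1+u_\nu)\le\alpha^{-1}\sum_\nu u_\nu^\alpha\le C\Theta^\alpha .$$
Thus $\Theta\le C\epsilon^{-2/(1-\alpha)}$ for every $L$.

Choose $\kappa$ strictly between $2/(1-\alpha)$ and $3$. Let $L\to\infty$ and integrate against $\kappa\epsilon^{\kappa-1}d\epsilon$ on $(0,1)$. Since $|\zeta|_l\le\|\zeta\|_H\le1$, this proves the claim for $\zeta$.

For $\gamma$, the Cauchy–Schwarz inequality and equivalence of Gaussian moments give
$$E[(1+\|\gamma\|_H)^{2p+1}|\gamma|_l^\kappa]\le C(E|\gamma|_l^2)^{\kappa/2}=C(E|\zeta|_l^2)^{\kappa/2}\le CE|\zeta|_l^\kappa.\qquad∎$$

**Lemma 4.** *Let $l>0$, and let $\tau$ be a symmetric trilinear form on $H$ with $|\tau[h_1,h_2,h_3]|\le\|h_1\|_H|h_2|_l|h_3|_l$. Then*
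$$|\tau[h,h,h]|\le\frac6l\int_0^l|h|_r^3\,dr .$$

*Proof.* Put $v_r=rV(I+rV)^{-1}h$, so that $\dot v_r=V(I+rV)^{-2}h$. Comparing multipliers on each eigenspace of $V$ gives
$$|v_r|_l^2\le\frac rl|h|_r^2,\qquad\|\dot v_r\|_H\le\frac{|h|_r}{r},\qquad\|h-v_l\|_H\le|h|_l .$$
Since $v_0=0$,
$$|\tau[v_l,v_l,v_l]|\le3\int_0^l|\tau[\dot v_r,v_r,v_r]|\,dr\le\frac3l\int_0^l|h|_r^3\,dr .$$
Replacing $v_l$ by $h$, one argument at a time, changes the form by at most $3|h|_l^3$. This obeys the same bound, because $|h|_r$ is nonincreasing. ∎

*Proof of Theorem 2.* Define
$$\Delta_n=\max_{1\le j\le n}\ \sup_{f\in\mathcal F,\ z\in\mathbb B}\ \frac{\sqrt j\,|Ef(z+Z_j)-Ef(z+Z)|}{\omega(z)}\le\sqrt n .$$
We show that $\Delta_n$ is bounded. Fix $n\ge2$, $f$, and $z$.

*Step 1: smoothing.* Let $X$ be $Z_n$ or $Z$. Lemma 2 applies to $X+Y/\sqrt n$. Also, $\|Y\|_{\mathbb B}\le C$ with probability at least $1/2$, independently of $X$. Hence
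$$\Pr\{d_f(z+X)\le\epsilon\}\le C\omega(z)(\epsilon+n^{-1/2}).$$
Condition on $Y$, take $\epsilon=\|Y\|_{\mathbb B}/\sqrt n$, and use (1). This shows that adding $Y/\sqrt n$ changes $Ef(z+X)$ by at most $C\omega(z)n^{-1/2}$.

*Step 2: replacement.* For $0\le l\le n-1$ and $h\in H$, put
$$F_l(h)=Ef\big(z+n^{-1/2}(T_{n-1-l}+W_l+h)\big).$$
By the Cameron–Martin formula, $F_l$ is smooth on $H$. Its derivative in directions $h_1,\dots,h_k$ is obtained by inserting into the expectation a Hermite polynomial in $W_l$, of $L^2$ norm at most $\sqrt{k!}\prod_i|h_i|_l$.

The two smoothed expectations of Step 1 differ by $\sum_l(EF_l(\zeta)-EF_l(\gamma))$. The first two moments of $\zeta$ and $\gamma$ agree, so Taylor's formula bounds this sum in absolute value by
$$\sum_{h\in\{\zeta,\gamma\}}\ \sum_{l=0}^{n-1}E\sup_{0\le\theta\le1}\big|F_l'''(\theta h)[h,h,h]\big| .\tag{3}$$

*Step 3: a derivative bound.* For $h_0\in H$, write $\Omega=n^{-1/2}\omega(z)\omega(h_0)$. We claim that
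$$|F_l'''(h_0)[h_1,h_2,h_3]|\le C\Omega\,\|h_1\|_H|h_2|_l|h_3|_l .\tag{4}$$
Write $W_l=(W'+W'')/\sqrt2$, with independent copies $W',W''$. Express $F_l''(h_0)[h_2,h_3]$ by the Cameron–Martin formula in $W'$ alone. The resulting weight has $L^2$ norm at most $C|h_2|_l|h_3|_l$.

Now replace $h_0$ by $h_0+\epsilon h_1$. By (1) and Lemma 2, the conditional probability given $W'$ that the value of $f$ changes is at most
$$C\Omega\,\omega(W'/\sqrt n)\,\epsilon\|h_1\|_H .$$
Apply the Cauchy–Schwarz inequality in $W'$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This proves (4).

By Lemma 4, it follows that
$$|F_l'''(h_0)[h,h,h]|\le\frac{C\Omega}{n}\int_0^\infty|h|_r^3\,dr\qquad(l\ge n/2).\tag{5}$$

*Step 4: the terms with $l<n/2$.* Put $j=n-1-l$, so that $n/4\le j\le n$. Replacing $T_j$ by its Gaussian counterpart turns $F_l$ into $F_{n-1}$. Express both third derivatives by the Cameron–Martin formula in $W_l$, and condition on $W_l$. Since $f(\sqrt{j/n}\,\cdot)\in\mathcal F$, the conditional expectations of $f$ differ by at most $C\Omega\,\omega(W_l/\sqrt n)\Delta_n$. Therefore
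$$|(F_l'''-F_{n-1}''')(h_0)[h,h,h]|\le C\Omega\,\Delta_n|h|_l^3 .$$
By (4), the left side is also at most $C\Omega\|h\|_H|h|_l^2$. The geometric mean of these two bounds, with weights $\kappa-2$ and $3-\kappa$, gives
$$|(F_l'''-F_{n-1}''')(h_0)[h,h,h]|\le C\Omega\,\Delta_n^{\kappa-2}\|h\|_H^{3-\kappa}|h|_l^\kappa .\tag{6}$$

*Step 5: summation.* In (3), use (5) when $l\ge n/2$. When $l<n/2$, use (6) together with (5) for $F_{n-1}$. Observe that
$$|h|_r^3\le\|h\|_H^{3-\kappa}|h|_r^\kappa,\qquad\sum_{l\ge0}|h|_l^\kappa\le\|h\|_H^\kappa+\int_0^\infty|h|_r^\kappa\,dr .$$
Lemma 3 now bounds (3) by $C\omega(z)n^{-1/2}(1+\Delta_n^{\kappa-2})$.

Combine this with Step 1, and apply the result to every sample size from $2$ to $n$. As $\Delta_1\le1$, we obtain
$$\Delta_n\le C(1+\Delta_n^{\kappa-2}).$$
Since $\Delta_n$ is finite and $\kappa-2<1$, it follows that $\Delta_n\le C$. ∎

## 5 SAMPLE SIZING AND COMPLEXITY

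We return to the setting of Theorem 1. Let $Q_n=\sqrt n\max_{x\in S_n^*}\|g(x)\|$ and $Q=\max\{\|y\|:(x,y)\in R_\infty\}$, with the value $\infty$ for empty sets. Let $F(c)=\Pr\{Q\le c\}$, and let $\varepsilon(n;\delta)$ be the $\delta$-quantile of the worst quality gap $Q_n/\sqrt n$. The next result gives the order of this quantile, and estimates it by subsampling (Politis and Romano 1994).

**Theorem 3.** *Assume the conditions of Theorem 1, and let $\pi^*$ have Lebesgue measure zero. Fix $0<\delta<\Pr\{R_\infty\ne\emptyset\}$.*

*(i) Wp1, $R_\infty$ has no point with $y=0$. The function $F$ is continuous, and $\{c:F(c)=\delta\}$ is an interval $[c_-,c_+]\subset(0,\infty)$ containing every limit point of $\sqrt n\,\varepsilon(n;\delta)$. It is a single point for all but countably many $\delta$.*

*(ii) Suppose also that $G_n$ averages i.i.d. functions. Form $\lfloor n/k\rfloor$ disjoint batches of size $k$, where $k\to\infty$ and $k/n\to0$. For each batch, compute the maximum of $\sqrt k\,\|G_n(x)\|$ over the roots of the batch average, or $\infty$ if there are none. If $\hat c_n$ is the empirical $\delta$-quantile of these values, then $\Pr\{Q_n\le\hat c_n\}\to\delta$.*

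*Proof.* (i) By admissibility, $\Gamma_0$ has $\sigma$-finite $q$-dimensional Hausdorff measure. So the disjoint slices $\Gamma_0\cap\{\|y\|=c\}$ are $q$-null for all but countably many $c>0$. By scale invariance, they are $q$-null for every $c>0$. The slice at $c=0$ is $q$-null by the assumption on $\pi^*$.

Lemma 1(i) shows that $R_\infty$ misses any given slice wp1. Thus $F$ is continuous and $F(0)=0$. Theorem 1 gives $Q_n\xrightarrow{d}Q$, and the statements about quantiles follow.

(ii) If $g$ replaced $G_n$ in the batch values, they would be independent copies of $Q_k$. This replacement changes each finite value by at most $\sqrt{k/n}\,\sup\|Z_n\|$, which tends to zero in probability. Hence the empirical distribution function of the batch values converges pointwise in probability to $F$. For every $\epsilon>0$, we then have $c_--\epsilon\le\hat c_n\le c_++\epsilon$ with probability tending to one. All limit points of $\Pr\{Q_n\le\hat c_n\}$ therefore lie between $F(c_--\epsilon)$ and $F(c_++\epsilon)$. Let $\epsilon\downarrow0$. ∎

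Under these conditions, SAA needs a sample size of order $\varepsilon^{-2}$ to reach a quality gap $\varepsilon$, whichever root is returned. Part (ii) estimates the constant without knowledge of $\pi^*$ or $\Gamma_0$.

Theorem 5 of Pasupathy (2009) states a faster rate when derivatives of $g$ vanish at the roots. Theorem 3 rules this out under its hypotheses. The simplest instance is $g(x)=x^3$ with $G_n=g+\bar\xi_n$, where the quality gap is exactly $|\bar\xi_n|$.

## 6 REMARKS AND OPEN QUESTIONS

Theorem 1 assumes a functional central limit theorem, whereas Pasupathy (2009) assumes a pointwise one. Some joint assumption is unavoidable, since the law of $R_\infty$ depends on the joint law of the errors at different roots. Examples 3 and 4 show that neither admissibility nor the Lipschitz condition can be dropped. We do not claim that admissibility is necessary.

Theorem 2 assumes considerably more about the errors than Theorem 1. We do not know the least smoothness under which the order $n^{-1/2}$ persists, or how far boundedness and nondegeneracy of the Jacobian errors can be relaxed. It is also open whether a comparable bound for the quality gap holds uniformly over all monotone $g$.
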